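\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ind}[1]{\mathbb{I}\left(#1\right)}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hatell}{\widehat\ell}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bias}{\mathbf{bias}}
\newcommand{\ftrl}{\mathbf{ftrl}}

\title{A short proof of near-optimal cross-learning\\ with unknown context distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

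\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with cross-learning, in which playing an arm reveals its loss in every context. For adversarial losses and i.i.d.\ contexts from an unknown distribution, Schneider and Zimmert showed that $\widetilde O(\sqrt{KT})$ regret can be achieved efficiently with $K$ arms and $T$ rounds, whatever the number of contexts. We give an elementary proof of about a page. It yields the bound $\sqrt{8KT\log K}+K$, which improves theirs by a factor of order $\sqrt{\log(KT)}$.

The proof rests on a simpler algorithm: exponential weights, run on the most recently observed loss of each arm, discounted by its age. The algorithm estimates no probabilities and needs no epochs, sample splitting or rejection sampling. The analysis uses no concentration inequality, and its main step is a summation by parts.
\end{abstract}

\section{Introduction}

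A contextual bandit learner sees a context, picks one of $K$ arms, and ordinarily learns only what that arm cost in that context. Sometimes the feedback says more. A bidder who finds out whether a bid won can work out its payoff for any value of the item. \citet{balseiro} named this kind of feedback \emph{cross-learning}. For adversarial losses and contexts drawn i.i.d.\ from a distribution $\nu$, they obtained $\widetilde O(\sqrt{KT})$ regret when $\nu$ is known and $\widetilde O(K^{1/3}T^{2/3})$ when it is not.

The main theorem of \citet{sz} removes this gap: an efficient learner can attain $\widetilde O(\sqrt{KT})$ regret without knowing $\nu$. Their algorithm estimates how often each arm is observed, using epochs, delayed snapshots of the policy, rejection sampling and a random split of the rounds. Their proof takes seven lemmas, in addition to two concentration inequalities and the regret bound for exponential weights. The later proofs of this rate that we know of keep the same construction and extend its analysis, to high-probability bounds \citep{huang-hp} and to feedback graphs \citep{huang-graph}.

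We prove the result in the same generality, with a smaller bound, from two short lemmas and no outside results. We do so by replacing the algorithm. Theorem~\ref{thm:main} is about Algorithm~\ref{alg:main} below, and we make no new claim about the epoch-based algorithm.

\paragraph{Techniques}
The learner remembers the last loss function it saw for each arm and shrinks it by a factor $e^{-\eta}$ per round, where $\eta$ is the learning rate. These remembered functions are its loss estimates. They take values in $[0,1]$, so the probability of playing an arm changes by a factor of at most $e^{\eta}$ per round, on every sample path. A summation by parts expresses the total bias of the estimates through these one-round changes. The unknown probabilities therefore appear only in the analysis.

Using the last observed loss as an estimate is an idea of \citet{neuvalko}, who call it \emph{Counting Asleep Times}. They apply it to the event that an arm is available, whose probability is constant. We apply it to the event that an arm is played, whose probability varies with the history. The discount and the summation by parts are what we add to make this work. Section~\ref{sec:techniques} credits the other ingredients.

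\begin{table}[t]
\centering
\begin{tabular}{lcl}
\toprule
Algorithm & Use of $\nu$ & Regret\\
\midrule
\citet{balseiro} & known & $\widetilde O(\sqrt{KT})$\\
\citet{balseiro} & estimated & $\widetilde O(K^{1/3}T^{2/3})$\\
\citet{sz} & estimated & $O(\sqrt{KT\log(K)\log(KT)})$\\
Algorithm~\ref{alg:main} & none & $\sqrt{8KT\log K}+K$\\
\bottomrule
\end{tabular}
\caption{Expected regret for cross-learning with adversarial losses and i.i.d.\ contexts.}
\end{table}

\subsection{Applications}

Both applications worked out by \citet{sz} carry over, with $O(K)$ time and memory per round.

\medskip\noindent
{\bf Learning to bid in first-price auctions.}
With win/lose feedback and an unknown value distribution, \citet{balseiro} proved an upper bound of $\widetilde O(T^{3/4})$ and a lower bound of $\Omega(T^{2/3})$. \citet{sz} reduced the upper bound to $\widetilde O(T^{2/3})$. Section~\ref{sec:bidding} gives $O(T^{2/3}\log^{1/3}T)$.

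\medskip\noindent
{\bf Sleeping bandits.}
With adversarial losses and i.i.d.\ sets of available arms, \citet{neuvalko} obtained $\widetilde O((KT)^{2/3})$ regret and asked whether their technique could be extended to reach order $\sqrt T$. \citet{sz} reached $\widetilde O(\sqrt{KT})$ by other means. The reduction of \citet{vanerven} for linear contextual bandits also covers this problem, with a larger power of $K$. Section~\ref{sec:sleeping} gives $O(\sqrt{KT\log K})$.

\section{Preliminaries}

\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$, use natural logarithms, and assume $K\ge2$. The context space $\calC$ is an arbitrary measurable space, and all functions of the context are assumed measurable.

Before play, an adversary fixes functions $\ell_{tk}:\calC\to[0,1]$ for $t\in[T]$ and $k\in[K]$. In round $t$ the learner is shown a context $c_t\sim\nu$, drawn independently of the past. It chooses an arm $A_t$, pays $\ell_{t,A_t}(c_t)$, and is shown the whole function $\ell_{t,A_t}$. It is told nothing about $\nu$.

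\paragraph{Non-uniform action sets}
As in \citet{sz}, each context $c$ comes with a known non-empty set $\calA_c\subseteq[K]$, and the learner must choose $A_t\in\calA_{c_t}$. Let $\Pi$ be the set of maps $\pi:\calC\to[K]$ with $\pi(c)\in\calA_c$ for all $c$. The regret is
\[
\Reg=\sup_{\pi\in\Pi}\Reg(\pi),\qquad
\Reg(\pi)=\E\left[\sum_{t=1}^T\bigl(\ell_{t,A_t}(c_t)-\ell_{t,\pi(c_t)}(c_t)\bigr)\right].
\]

\subsection{Challenges in estimating the importance weights}

Suppose that in round $t$ the learner would play arm $k$ in context $c$ with probability $p_{tk}(c)$. Given the past, it then observes $\ell_{tk}$ with probability
\begin{equation}\label{eq:f}
f_{tk}=\int p_{tk}(c)\,\nu(dc).
\end{equation}
If $\nu$ is known, one can run EXP3 \citep{auer} in each context with the estimate $\ell_{tk}\ind{A_t=k}/f_{tk}$, as \citet{balseiro} do. \citet{sz} identify two obstacles to replacing $f_{tk}$ by an average over past contexts. Division magnifies the error when $f_{tk}$ is small. Also, $p_t$ was computed from those same contexts, so the terms of the average are dependent. We avoid both obstacles by not estimating $f_{tk}$.

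\subsection{Our techniques}\label{sec:techniques}

This subsection is motivation and is not used in the proof.

\paragraph{Waiting in place of dividing.}
Suppose an arm is played with a fixed probability $f$ in every round. If each observed loss is charged once per round until the arm is played again, it is charged $1/f$ times on average. This is the estimator of \citet{neuvalko}, a relative of geometric resampling \citep{neubartok}. Last observed losses also serve as predictions inside importance-weighted estimates in \citet{weiluo}. \citet{zimmertmarinov} avoid importance weighting in ordinary bandits by a different method.

\paragraph{Discounting to absorb drift.}
Our $f_{tk}$ is not fixed. If it falls during the wait, the loss is charged too often, and we may overestimate the loss of the best policy. However, exponential weights with losses in $[0,1]$ can reduce a probability only to $\rho=e^{-\eta}$ times its previous value. Multiplying the charge by $\rho$ in each round offsets this drift. Stability of this kind is standard in learning with delays \citep{cesabianchi}, and \citet{sz} use a high-probability version across epochs.

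For fixed $f$, the expected total weight of an observation becomes
\[
\sum_{j\ge1}\rho^j(1-f)^{j-1}=\frac1{f+e^\eta-1}.
\]
The discount thus acts like the implicit exploration of \citet{kocak} with a parameter close to $\eta$, which suggests a total bias of order $\eta KT$.

\section{Main result and analysis}

\subsection{The algorithm}

Algorithm~\ref{alg:main} keeps one function $\hatell_{tk}:\calC\to[0,1]$ for each arm. This function is known \emph{before} round $t$, so it can be included in the exponential weights distribution for that round:
\begin{equation}\label{eq:p}
p_{tk}(c)\;\propto\;\ind{k\in\calA_c}\,\exp\left(-\eta\sum_{s=1}^{t}\hatell_{sk}(c)\right),\qquad k\in[K].
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Exponential weights on discounted last observations.}\label{alg:main}
\textbf{Input:} learning rate $\eta>0$\;
Set $\rho=e^{-\eta}$ and $\hatell_{1k}=0$ for all $k\in[K]$\;
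\For{$t=1,\dots,T$}{
Observe $c_t$ and play $A_t\sim p_t(c_t)$, with $p_t$ given by \eqref{eq:p}\;
Observe the function $\ell_{t,A_t}$\;
Set $\hatell_{t+1,k}=\rho\,\ell_{tk}$ for $k=A_t$, and $\hatell_{t+1,k}=\rho\,\hatell_{tk}$ for all $k\ne A_t$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $\eta>0$, Algorithm~\ref{alg:main} satisfies
\[
\Reg\le\frac{\log K}{\eta}+2\eta KT+K.
\]
\end{theorem}

The choice $\eta=\sqrt{\log(K)/(2KT)}$ gives
\[
\Reg\le\sqrt{8KT\log K}+K.
\]
Since $\Reg\le T$ always holds, the additive $K$ can be replaced by $\min\{K,T\}\le\sqrt{KT}$. The tuned regret is therefore $O(\sqrt{KT\log K})$ for all $K$ and $T$.

For comparison, Theorem~1 of \citet{sz} bounds the regret of their algorithm by
\[
O\left(\Bigl(\gamma+\frac\iota L+\frac{\gamma^2L}{\iota}+\eta+e^{-\iota}\frac TL\Bigr)KT+\frac{\log K}{\eta}+L\right),
\]
under constraints linking $\eta$ to three more parameters $\gamma,\iota,L$. Because $\sqrt{KT}\le\eta KT+1/\eta$, our regret is $O(\eta KT+\log(K)/\eta)$ for every $\eta$. Algorithm~\ref{alg:main} thus meets their bound for each admissible choice of their parameters.

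\paragraph{Computational efficiency.}
Suppose $A_s=k$, and let $s'$ be the next round in which $k$ is played ($s'=\infty$ if there is none). For $t>s$, the function $\ell_{sk}$ enters the sum in \eqref{eq:p} with coefficient $\rho+\rho^2+\dots+\rho^{\min\{s',t\}-s}$. If a loss function can be stored and evaluated at unit cost, as \citet{sz} assume, round $t$ therefore takes $O(t+K)$ time and memory. Only the latest coefficient of each arm changes from round to round. For finite $\calC$ the older terms can thus be accumulated in a table, at $O(|\calC|+K)$ time per round and $O(K|\calC|)$ memory. If the losses are given by coordinates in a fixed $d$-dimensional space of functions, storing the coordinates of $\hatell_{tk}$ and of its running sum takes $O(dK)$ time and memory. Both of our applications have $d\le2$.

\subsection{Analysis overview}\label{sec:overview}

We evaluate everything at one extra context $c_0\sim\nu$, independent of the whole interaction. This device appears in \citet{neuvalko} and \citet{neuolk}. Here and in Appendix~\ref{app:proof}, \emph{a function written without an argument is evaluated at $c_0$}. Dropping the index $k$ gives the vector over arms.

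Let $\calH_t=(c_s,A_s)_{1\le s<t}$ be the history before round $t$. It determines the functions $\hatell_{tk}(\cdot)$ and $p_{tk}(\cdot)$. Given $\calH_t$, the contexts $c_0$ and $c_t$ are independent with law $\nu$. The number $f_{tk}$ in \eqref{eq:f} therefore has two meanings:
\begin{equation}\label{eq:two}
\bbP(A_t=k\mid\calH_t,c_0)=f_{tk}=\E[p_{tk}\mid\calH_t].
\end{equation}
Fix $\pi\in\Pi$ and put $u_k=\ind{\pi(c_0)=k}$. Since $c_0$ and $c_t$ have the same law given $\calH_t$, the expected regret in round $t$ equals $\E\ip{p_t-u,\ell_t}$. Hence
\begin{equation}\label{eq:split}
\Reg(\pi)=
\underbrace{\E\sum_{t=1}^T\ip{p_t-u,\hatell_t}}_{\ftrl}
+\underbrace{\E\sum_{t=1}^T\ip{p_t,\ell_t-\hatell_t}}_{\bias_1}
-\underbrace{\E\sum_{t=1}^T\ip{u,\ell_t-\hatell_t}}_{\bias_2}.
\end{equation}
The three terms are bounded as follows.
\begin{itemize}
\item $\ftrl\le\log(K)/\eta$. There is no variance term, because $p_t$ already takes $\hatell_t$ into account.
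\item $\bias_1\le K(1+2\eta T)$. After summation by parts, this follows because $p_{tk}/f_{tk}$ changes slowly and has mean one, however small $f_{tk}$ is.
\item $\bias_2\ge0$. After the same summation by parts, this follows from $f_{t+1,k}\ge\rho f_{tk}$.
\end{itemize}
Appendices~\ref{app:aux} and~\ref{app:proof} prove these bounds in full.

\section{Applications}

\subsection{Bidding in first-price auctions}\label{sec:bidding}

In round $t$ a bidder draws a value $v_t\in[0,1]$ i.i.d.\ from an unknown distribution and bids $b_t\in[0,1]$. The highest competing bid $m_t$ is fixed in advance by an adversary. The bidder earns $(v_t-b_t)\ind{b_t\ge m_t}$ and sees only whether $b_t\ge m_t$. Regret is the shortfall in expected total utility against the best fixed map from values to bids.

\begin{corollary}
For $T\ge2$, an efficient bidding algorithm has regret $O(T^{2/3}\log^{1/3}T)$.
\end{corollary}

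\begin{proof}
We may assume that the benchmark never bids above the value, since lowering such a bid to the value cannot reduce utility. Raising a bid $b\le v$ to the nearest point of $\{1/K,2/K,\dots,1\}$ at or above it costs at most $1/K$, even if this turns a loss into a win. Take values as contexts and set
\[
\ell_{tk}(v)=\tfrac12\bigl(1-(v-k/K)\ind{k/K\ge m_t}\bigr)\in[0,1].
\]
This function is affine in $v$ and is determined by the outcome of bidding $k/K$. By Theorem~\ref{thm:main}, the regret is at most $T/K+2\sqrt{8KT\log K}+2K$. Choose $K=\lceil(T/\log T)^{1/3}\rceil$.
\end{proof}

\subsection{Sleeping bandits}\label{sec:sleeping}

Here the losses are numbers $\ell_{tk}\in[0,1]$ fixed by an adversary. In each round the learner must pick from a non-empty set of arms drawn i.i.d.\ from an unknown distribution, and it competes with all maps that select an arm from each set. Take the context to be the set itself, so that $\calA_c=c$ and the loss functions are constant. Theorem~\ref{thm:main} gives the following.

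\begin{corollary}
For sleeping bandits with any distribution of available sets, Algorithm~\ref{alg:main} with $\eta=\sqrt{\log(K)/(2KT)}$ has regret at most $\sqrt{8KT\log K}+K$. It uses $O(K)$ time per round and $O(K)$ memory.
\end{corollary}

\section{Conclusion}

The regret guarantee of \citet{sz} can be obtained without estimating anything about the context distribution. Discounted last observations take the place of importance weights, and one identity controls their bias. The resulting bound on the expected regret is within a factor $O(\sqrt{\log K})$ of the $\Omega(\sqrt{KT})$ lower bound for ordinary bandits with $T\ge K$ \citep{auer}.

\appendix

\section{Auxiliary lemma}\label{app:aux}

We need two standard facts about exponential weights: one-step stability and the ``be the leader'' inequality \citep[cf.][]{kalai}. We include their proofs.

\begin{lemma}\label{lem:ew}
The following hold on every sample path and for every $c\in\calC$.
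\begin{enumerate}
\item[(a)] $\rho\,p_{tk}(c)\le p_{t+1,k}(c)\le p_{tk}(c)/\rho$ for all $t<T$ and $k\in[K]$.
\item[(b)] $\sum_{t=1}^T\bigl(\ip{p_t(c),\hatell_t(c)}-\hatell_{ta}(c)\bigr)\le\log(K)/\eta$ for all $a\in\calA_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Omit the argument $c$, and let $p_0$ be uniform on $\calA_c$. By \eqref{eq:p},
\[
p_{tk}=p_{t-1,k}\,\frac{e^{-\eta\hatell_{tk}}}{Z_t},\qquad Z_t=\sum_{j}p_{t-1,j}\,e^{-\eta\hatell_{tj}}.
\]
The estimates lie in $[0,1]$, so both $e^{-\eta\hatell_{tk}}$ and $Z_t$ lie in $[\rho,1]$. This proves (a). By Jensen's inequality,
\[
\eta\ip{p_t,\hatell_t}\le\log\sum_kp_{tk}\,e^{\eta\hatell_{tk}}=-\log Z_t=\eta\hatell_{ta}+\log\frac{p_{ta}}{p_{t-1,a}}.
\]
Summing over $t$ and using $p_{Ta}/p_{0a}\le K$ proves (b).
\end{proof}

\section{Detailed proof of Theorem~\ref{thm:main}}\label{app:proof}

We use the notation of Section~\ref{sec:overview} and bound the bias terms in \eqref{eq:split} one arm at a time. If $\nu(\{c:k\in\calA_c\})=0$, then $p_{tk}=u_k=0$ almost surely, and arm $k$ contributes to neither term. Fix any other arm $k$, so that $f_{1k}$ is a positive constant. Integrating Lemma~\ref{lem:ew}(a) against $\nu$ gives
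\begin{equation}\label{eq:fstable}
f_{t+1,k}\ge\rho f_{tk}\qquad(t<T).
\end{equation}
In particular $f_{tk}\ge\rho^Tf_{1k}>0$, so all random variables below are bounded.

\subsection{An identity for the bias}

Put $y_t=\hatell_{t+1,k}/\rho$. By the update rule, $y_t$ equals $\ell_{tk}$ if $A_t=k$ and $\hatell_{tk}$ otherwise. Thus $y_t\in[0,1]$.

\begin{lemma}\label{lem:bias}
For $t\in[T]$, let $x_t\in[0,1]$ be a function of $(\calH_t,c_0)$, and set $w_t=x_t/f_{tk}$. Set $w_{T+1}=0$. Then
\[
\E\sum_{t=1}^Tx_t\,(\ell_{tk}-\hatell_{tk})=\E\sum_{t=1}^T(w_t-\rho\,w_{t+1})\,y_t.
\]
\end{lemma}

\begin{proof}
We have $y_t-\hatell_{tk}=\ind{A_t=k}(\ell_{tk}-\hatell_{tk})$. Given $(\calH_t,c_0)$, the quantities $w_t$, $\ell_{tk}$ and $\hatell_{tk}$ are fixed, and the indicator has mean $f_{tk}$ by \eqref{eq:two}. Therefore
\[
\E\bigl[x_t(\ell_{tk}-\hatell_{tk})\bigr]=\E\bigl[w_t(y_t-\hatell_{tk})\bigr].
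\]
Now sum over $t$. Since $\hatell_{1k}=0$, $\hatell_{t+1,k}=\rho y_t$ and $w_{T+1}=0$, we have $\sum_{t=1}^Tw_t\hatell_{tk}=\sum_{t=1}^T\rho\,w_{t+1}y_t$.
\end{proof}

\subsection{Combining the pieces}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\bias_2$, apply Lemma~\ref{lem:bias} with $x_t=u_k$, so that $w_t=u_k/f_{tk}$. By \eqref{eq:fstable} and $w_{T+1}=0$, we have $\rho\,w_{t+1}\le w_t$ for all $t\in[T]$. Arm $k$ therefore contributes a nonnegative amount, and $\bias_2\ge0$.

For $\bias_1$, apply Lemma~\ref{lem:bias} with $x_t=p_{tk}$, so that $w_t=p_{tk}/f_{tk}$. By Lemma~\ref{lem:ew}(a), \eqref{eq:fstable} and $w_{T+1}=0$, we have $\rho^2w_{t+1}\le w_t$ for all $t\in[T]$. Since $0\le y_t\le1$,
\[
(w_t-\rho\,w_{t+1})\,y_t\le(w_t-\rho^2w_{t+1})\,y_t\le w_t-\rho^2w_{t+1}.
\]
By \eqref{eq:two}, $\E[w_t]=1$ for all $t\in[T]$. The contribution of arm $k$ is thus at most
\[
T-\rho^2(T-1)=1+(1-e^{-2\eta})(T-1)\le1+2\eta T,
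\]
and $\bias_1\le K+2\eta KT$.

Finally, Lemma~\ref{lem:ew}(b) with $c=c_0$ and $a=\pi(c_0)$ gives $\ftrl\le\log(K)/\eta$. Substituting the three bounds into \eqref{eq:split} shows that, for every $\pi\in\Pi$,
\[
\Reg(\pi)\le\frac{\log K}{\eta}+2\eta KT+K.\qedhere
\]
\end{proof}

\end{document}
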